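\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\nt}{\mathit{not}\ }
\newcommand{\nn}{\mathit{not}\ \mathit{not}\ }
\newcommand{\ok}{\mathit{ok}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dnf}{\mathrm{DNF}}

\title{Logic Programs of Bounded Recursion Width Need Exponential Size for Some Propositional Formulas and Form a Strict Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does translating \emph{propositional formulas} (PF) into \emph{canonical logic programs} (CP), without new variables, require an exponential blowup? Shen and Zhao offered PARITY as a witness, but PARITY has programs with $O(n^3)$ rules. We prove that the blowup is nevertheless inevitable whenever the \emph{recursion width}, the number of recursive positive atoms in a rule body, is bounded. For all $t\geq 1$ and $\varepsilon>0$ there are non-uniform polynomial size formulas in $n$ variables whose programs of width $t$ need $2^{(1/2-\varepsilon)n}$ rules, while $2^{n/2+o(n)}$ rules suffice for them. We also prove that width $t+1$ is exponentially more succinct than width $t$, for every $t$. Both results are unconditional. For unrestricted \emph{disjunctive} programs we prove an equivalence: some polynomial size formulas need $2^{\Omega(n)}$ rules infinitely often if and only if some polynomial size formulas need depth-three circuits of size $2^{\Omega(n)}$ infinitely often. The latter statement, which is open, also implies the blowup for all of CP.
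\end{abstract}

\section{Introduction}
Answer set programming \cite{GL88} and propositional satisfiability describe the same families of sets, but possibly at very different lengths. The \emph{succinctness} criterion of Gogic et al.\ \cite{GKPS95} compares two formalisms by the cost of translating one into the other over the same variables.

One direction is well understood. The loop formulas of Lin and Zhao \cite{LZ04} turn a program into \emph{propositional formulas} (PF) at an exponential cost. Lifschitz and Razborov \cite{LR06} showed that the cost is superpolynomial unless $\mathsf{P}\subseteq\mathsf{NC^1/poly}$.

Shen and Zhao \cite{SZ14} raised the converse question for \emph{canonical programs} (CP), that is, normal programs with double negation. They stated that PARITY needs exponentially many rules, by arguing that the loops of a PARITY program can always be removed. The removal is unsound. In Section \ref{sec:parity} we give a PARITY program with $O(n^3)$ rules and at most one positive atom in each body. Their lower bound remains valid for loop-free programs, and so their question has to be asked again for programs with recursion.

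We answer it for every bounded amount of recursion per rule. The \emph{(recursion) width} of a program is the largest number of positive body atoms of a rule that lie on a loop with its head, and CP$_t$ is the class of programs of width at most $t$. Thus CP$_0$ consists of the tight programs \cite{EL03}, reachability uses width 1, and width 2 already captures $\mathsf{P}$-complete problems. The number and length of the loops, and all other parts of a body, are unrestricted. Our results are as follows.

\begin{enumerate}[(1)]
\item \emph{Exponential blowup at every bounded width.} For all $t$ and $\varepsilon>0$, some problem with polynomial size formulas needs $2^{(1/2-\varepsilon)n}$ rules in CP$_t$ (Theorem \ref{thm:main}). The same problem has programs of width 1 with $2^{n/2+o(n)}$ rules (Proposition \ref{prop:tight}). Moreover, a single problem with linear size formulas needs $2^{n^{1/(t+4)}}$ rules in CP$_t$ for every fixed $t$ (Theorem \ref{thm:single}).
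\item \emph{An infinite hierarchy.} For every $t\geq1$, some normal programs with $O(n^{t+2})$ rules and at most $t+1$ positive atoms per body need $2^{\Omega(n)}$ rules in CP$_t$ (Theorem \ref{thm:hier}). For $t=0$, PARITY gives a gap of $2^{\Omega(\sqrt n)}$.
\item \emph{An exact condition at unbounded width.} For unrestricted disjunctive programs, a $2^{\Omega(n)}$ blowup from PF is equivalent to a $2^{\Omega(n)}$ depth-three lower bound for some problem in $\mathsf{NC^1/poly}$, both taken at infinitely many lengths (Theorem \ref{thm:equiv}). For unrestricted CP we show that this condition is sufficient. We do not prove an unconditional exponential bound for that class.
\end{enumerate}
The hard problems in (1), and in (2) for $t\geq1$, contain a table of polynomial size chosen at random. They are non-uniform, as the definition of succinctness permits.

The closest earlier work on (2) is by Janhunen \cite{J06}, who classified normal programs by the number of positive body atoms. His translations are modular and may add atoms, and his hierarchy ends at two atoms. Ours concerns arbitrary translations over the same atoms, and it never ends. Our lower bounds use the counting method of Nechiporuk \cite{N66}, the function of Andreev \cite{A87} with its table fixed, and Rossman's shrinkage theorem for DNF formulas \cite{R21}. We leave the loops of a program in place and simplify only the conditions that select its reduct. The proof of (3) uses saturation \cite{EG95} and a form of Schuler's width reduction \cite{S05}.

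Section \ref{sec:bg} fixes the definitions. Section \ref{sec:circ} recalls two facts about circuits and treats PARITY. Section \ref{sec:simp} proves the lower bounds in (1) and (2). Section \ref{sec:more} contains the matching upper bound and (3).

\section{Background}\label{sec:bg}
\subsection{Canonical and Disjunctive Programs}
We use a fragment of the language of \cite{LTT99}. A \emph{rule} over a set $V$ of variables has the form
\[ H\leftarrow P,\ C. \]
Here $H,P\subseteq V$, and the \emph{condition} $C$ is a set of expressions $\nt x$ and $\nn x$. The head $H$ is read as a disjunction. We write $\bot$ for an empty head and $x$ for the head $\{x\}$. The \emph{core} of the rule is $H\leftarrow P$.

A \emph{disjunctive program} (DCP) is a finite set $\Pi$ of rules, and its \emph{size} $|\Pi|$ is the number of rules. It is \emph{canonical} (CP) if every head has at most one variable. It is \emph{normal} if, in addition, $\mathit{not}\ \mathit{not}$ does not occur. The constants that \cite{SZ14} allows in bodies can be removed at no cost.

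For $I\subseteq V$, let $I\models\nt x$ mean $x\notin I$, and let $I\models\nn x$ mean $x\in I$. A condition is thus a conjunction of literals, and we identify the two. The \emph{reduct} $\Pi^I$ is the set of cores of those rules whose conditions hold in $I$. A set $J$ \emph{satisfies} $H\leftarrow P$ if $P\not\subseteq J$ or $H\cap J\neq\emptyset$. We call $I$ an \emph{answer set} if it is an inclusion-minimal set satisfying $\Pi^I$. For a canonical program, this holds exactly when $I$ satisfies $\Pi^I$ and each member of $I$ is derivable from $\Pi^I$ by forward chaining.

\subsection{Recursion Width}
The \emph{dependency graph} of a canonical program has an edge from $x$ to $y$ whenever some rule has head $x$ and $y\in P$.

\begin{definition}[Width]
A variable $y\in P$ is \emph{recursive} in a rule $x\leftarrow P,C$ if $x$ and $y$ lie in the same strongly connected component of the dependency graph. A rule with head $\bot$ has no recursive variables. The \emph{width} of a canonical program is the largest number of recursive variables in one of its rules. CP$_t$ is the class of canonical programs of width at most $t$.
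\end{definition}

The next lemma is in the spirit of the splitting theorem \cite{LT94}.

\begin{lemma}\label{lem:norm}
Every $\Pi\in{}$CP$_t$ has the same answer sets as a canonical program $\Pi'$ with $|\Pi'|\leq|\Pi|$ and $|P|\leq t$ in every rule. If there are $n$ variables, then $\Pi'$ has at most $(n+1)^{t+1}$ distinct cores.
\end{lemma}
\begin{proof}
In each rule, remove every non-recursive $y$ from $P$ and add $\nn y$ to the condition. A set $I$ satisfies $\Pi^I$ iff it satisfies $\Pi'^I$. Suppose that it does. Then all derivations from either reduct stay inside $I$. Hence everything derivable from $\Pi^I$ is derivable from $\Pi'^I$.

Conversely, suppose that all of $I$ is derivable from $\Pi'^I$. Let $U$ be the set of members of $I$ not derivable from $\Pi^I$, and assume $U\neq\emptyset$. In the graph of $\Pi$, choose a component meeting $U$ from which no other such component is reachable. In it, choose $x\in U$ that is derived earliest from $\Pi'^I$, and consider the original form of the rule used. Its recursive variables were derived earlier, so they lie in $I\setminus U$. Its other positive variables lie in $I$ and in other components reachable from $x$, so they too lie in $I\setminus U$. The original rule therefore derives $x$, a contradiction.
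\end{proof}

\subsection{Problem Representation and Succinctness}
We follow \cite{GKPS95,SZ14}. A string of length $n$ is identified with a subset of $\{x_1,\ldots,x_n\}$. A \emph{problem} $L$ is a set of strings, and $L_n$ is its part of length $n$. A program over $x_1,\ldots,x_n$ \emph{represents} $L_n$ if its answer sets are exactly the members of $L_n$. Formulas represent problems through their models.

We write $L\in\mbox{Poly-}\mathcal C$ if the sets $L_n$ have polynomial size representations in the class $\mathcal C$. In particular, $\mbox{Poly-PF}=\mathsf{NC^1/poly}$. Already CP$_0$ represents every $L_n$ with at most $2^n+n$ rules: take all rules $x_i\leftarrow\nn x_i$, and one rule with head $\bot$ for each rejected string.

\begin{definition}[Succinctness]
A problem \emph{separates} $\mathcal C$ from $\mathcal C'$ if it is in Poly-$\mathcal C$ but not in Poly-$\mathcal C'$. We write $\mathcal C'\prec\mathcal C$ if Poly-$\mathcal C'$ is a proper subset of Poly-$\mathcal C$. Two classes are \emph{succinctly incomparable} if each is separated from the other.
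\end{definition}

Throughout, $\log$ has base 2. Constants in asymptotic notation may depend on fixed parameters such as $t$ and $\varepsilon$.

\section{Boolean Circuits, Restrictions and PARITY Programs}\label{sec:circ}
\subsection{Boolean Circuits and Restrictions}
A \emph{term} is a conjunction of literals, and a DNF is a disjunction of terms. Let $\dnf(f)$ be the least number of terms in a DNF for $f$. A \emph{depth-three circuit} is an OR of ANDs of ORs of literals, and its size is its number of gates.

PARITY is the set of strings with an odd number of 1's. It has formulas of size $O(n^2)$. Both it and its complement need depth-three circuits of size $2^{\Omega(\sqrt n)}$ \cite{H86}.

A \emph{$p$-random restriction} $\rho$ treats the variables independently. It leaves each one free with probability $p$, and otherwise gives it a uniformly random value.

\begin{theorem}[Rossman {\cite[Theorem 3]{R21}}]\label{thm:rossman}
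For every Boolean function $f$ and $0<p<1$,
\[ \mathbb E\bigl[\dnf(f|_\rho)+1\bigr]\leq(\dnf(f)+1)^{\gamma(p)},\qquad\mbox{where }\gamma(p)=\log_{2/(1-p)}\frac{1+p}{1-p}. \]
\end{theorem}

We shall use the estimate
\begin{equation}\label{eq:gamma}
\gamma(p)\leq\log\Bigl(1+\frac{2p}{1-p}\Bigr)\leq\frac{2p}{(1-p)\ln 2}.
\end{equation}

\subsection{PARITY Programs of Width 0 and 1}\label{sec:parity}
The first proposition is the part of the argument of \cite{SZ14} that remains valid.

\begin{proposition}\label{prop:par0}
PARITY$_n$ needs $2^{\Omega(\sqrt n)}$ rules in CP$_0$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:norm}, assume $P=\emptyset$ in every rule. Let $D_H$ be the disjunction of the conditions of the rules with head $H$. The answer sets are the models of $\neg D_\bot\wedge\bigwedge_x(x\equiv D_x)$. The negation of this formula has a depth-three circuit of size $O(|\Pi|+n)$.
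\end{proof}

\begin{proposition}\label{prop:par1}
PARITY$_n$ has a program in CP$_1$ with $O(n^3)$ rules.
\end{proposition}
\begin{proof}
Take the rules
\begin{align*}
x_i&\leftarrow \nn x_i,\ \{\nt x_h:h<i\},\\
x_l&\leftarrow x_i,\ \nn x_j,\ \nn x_l,\ \{\nt x_h:i<h<l,\ h\neq j\} &&(i<j<l),\\
x_j&\leftarrow x_i,\ \nn x_j,\ \{\nt x_h:h>i\} &&(j<i),\\
\bot&\leftarrow\nt x_1,\ldots,\nt x_n.
\end{align*}
The last rule excludes $\emptyset$. Let $I$ consist of $v_1,\ldots,v_r$ in order of index, with $r\geq1$. Every head in the reduct belongs to $I$, so $I$ satisfies the reduct. The first line derives $v_1$, the second derives $v_{a+2}$ from $v_a$, and the third derives all of $I$ from $v_r$. There are no other derivations. Hence all of $I$ is derived iff $r$ is odd.
\end{proof}

This contradicts Theorem 4.1 of \cite{SZ14}. The gap is in direction ($\Leftarrow$) of the proof of Proposition 4.4 there. An induction hypothesis about the variables of a body $B$ is applied to another body $B_2$, which may contain the head of the rule being changed. The later article \cite{SZ24} also states an exponential bound for parity. Proposition \ref{prop:par1} applies to it insofar as it concerns the programs defined here. We use neither statement.

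\section{General Simplification of Programs}\label{sec:simp}
A program of bounded width may have exponentially many rules, but by Lemma \ref{lem:norm} it needs only polynomially many cores. The presence of each core in the reduct is decided by a DNF. A random restriction makes the total size of these DNFs small, and the restricted program then has a short description. We choose a problem whose restrictions have no short descriptions.

\subsection{Table Problems and Schemes}
Let $b,k\geq1$, and let $T:\{0,1\}^b\to\{0,1\}$ be a \emph{table}. For a matrix $z\in\{0,1\}^{b\times k}$ put
\[ A_T(z)=T(y_1,\ldots,y_b),\qquad y_i=z_{i,1}\oplus\cdots\oplus z_{i,k}. \]
Substituting parity formulas into a DNF for $T$ gives a formula for $A_T$ of size $O(b2^bk^2)$.

An \emph{embedding} of a Boolean cube into $V$ is a map $z\mapsto I(z)\subseteq V$ such that each statement ``$v\in I(z)$'' is a constant or a literal in $z$. A program \emph{computes} $f$ if, for some embedding, $I(z)$ is an answer set exactly when $f(z)=1$.

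Fix a set $V$ of $N$ variables and a nonempty set $\K$ of cores over $V$, and put
\[ \Lambda=\log(3^b|\K|+1). \]
A \emph{scheme} consists of an embedding $y\mapsto I(y)$ of $\{0,1\}^b$ into $V$ and a set of pairs $(\kappa,\tau)$. In each pair, $\kappa\in\K$ and $\tau$ is a consistent term in $y$. The scheme \emph{accepts} $y$ if $I(y)$ is a minimal set satisfying all the cores that are paired with a term true at $y$.

\begin{lemma}\label{lem:count}
There is a table $T$ with the following property. If a scheme with $R$ pairs agrees with $T$ on a subcube of dimension $u$, then $2^u<\Lambda(R+N+2)$.
\end{lemma}
\begin{proof}
There are $(2b+2)^N\leq2^{\Lambda N}$ embeddings, and at most $2^{\Lambda R}$ sets of at most $R$ pairs. So at most $2^{2^u-2\Lambda}$ schemes have $\Lambda(R+N+2)\leq 2^u$. Each of them agrees with a uniformly random table on a given subcube of dimension $u$ with probability $2^{-2^u}$. There are $3^b$ subcubes in all. Hence a random table fails with probability at most $3^b2^{-2\Lambda}\leq3^{-b}<1$.
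\end{proof}

We call such a table \emph{hard} for $(V,\K)$.

\subsection{Simplifying a Program into a Scheme}
\begin{lemma}[Main Lemma]\label{lem:main}
Let $T$ be hard for $(V,\K)$. Suppose that a disjunctive program over $V$ computes $A_T$, has $s$ rules, and has at most $M$ distinct cores, all in $\K$. Then for every real $\lambda$ with $0<\lambda<k$,
\begin{equation}\label{eq:main}
\log(s+1)\ \geq\ \frac{k-\lambda}{2\lambda}\Bigl(b\ln(2-e^{-\lambda})-\ln\bigl(\Lambda(M+N+2)\bigr)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ be the program and $I(z)$ the embedding. For a core $\kappa$ of $\Pi$, let $D_\kappa(z)$ say that $I(z)$ satisfies the condition of some rule with core $\kappa$. Under the embedding, each condition becomes a term in $z$ or a constant. Thus $\dnf(D_\kappa)\leq s$, and
\[ \Pi^{I(z)}=\{\kappa:D_\kappa(z)=1\}. \]

Let $\rho$ be any restriction of $z$. Call a row \emph{live} if it has a free entry, and let $u$ be the number of live rows. Keep one free entry in each live row, and set all other free entries to 0. This does not increase the DNF size of any $D_\kappa|_\rho$.

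The row parities map the remaining matrices bijectively onto a subcube $Q\subseteq\{0,1\}^b$ of dimension $u$. Under this bijection, the free entry of a live row $i$ equals $y_i$ or $\neg y_i$. Make these substitutions in the embedding and in a smallest DNF for each $D_\kappa|_\rho$. Pairing each core with the terms of its DNF gives a scheme that agrees with $T$ on $Q$. Since $T$ is hard,
\begin{equation}\label{eq:pointwise}
2^u<\Lambda\Bigl(N+2+\sum_\kappa\dnf(D_\kappa|_\rho)\Bigr).
\end{equation}

Now let $\rho$ be $p$-random with $p=\lambda/k$. The rows are live independently, so
\[ \mathbb E[2^u]=\bigl(2-(1-p)^k\bigr)^b\geq(2-e^{-\lambda})^b. \]
Take expectations in (\ref{eq:pointwise}) and apply Theorem \ref{thm:rossman} to each $D_\kappa$. This gives
\[ (2-e^{-\lambda})^b\leq\Lambda(M+N+2)(s+1)^{\gamma(p)}. \]
By (\ref{eq:gamma}), $\gamma(p)\ln(s+1)\leq\frac{2\lambda}{k-\lambda}\log(s+1)$. Taking natural logarithms yields (\ref{eq:main}).
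\end{proof}

\subsection{The Main Results}
The first theorem needs only a polynomial bound on the number of cores.

\begin{theorem}[Exponential Blowup]\label{thm:main}
For all $c\geq1$ and $0<\varepsilon<1/2$ there is $L\in\mbox{Poly-PF}$ with the following property for all large $n$. Every disjunctive program for $L_n$ with at most $n^c$ distinct cores has at least $2^{(1/2-\varepsilon)n}$ rules. If $c\geq t+2$, the same bound holds for every program for $L_n$ in CP$_t$.
\end{theorem}
\begin{proof}
Since $\ln(2-e^{-\lambda})/\lambda\to1$ as $\lambda\to0$, we can fix $\lambda>0$ with $\ln(2-e^{-\lambda})\geq(1-\varepsilon/2)\lambda$. Put
\[ b=\Bigl\lceil\frac{2(c+2)\ln n}{\varepsilon\lambda}\Bigr\rceil,\qquad k=\lfloor n/b\rfloor. \]
Let $V=\{x_1,\ldots,x_n\}$, let $\K$ contain all $4^n$ cores, and let $T$ be hard for $(V,\K)$. Define $L_n$ by applying $A_T$ to the first $bk$ variables. As $b=O(\log n)$, we have $L\in\mbox{Poly-PF}$.

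Here $\Lambda=O(n)$ and $M=n^c$. For large $n$ it follows that
\[ \ln\bigl(\Lambda(M+n+2)\bigr)\leq(c+2)\ln n\leq\varepsilon\lambda b/2. \]
So (\ref{eq:main}) gives
\[ \log(s+1)\geq\frac{(1-\varepsilon)(k-\lambda)b}{2}=\frac{(1-\varepsilon)n}{2}-O(\log n), \]
which proves the first claim. The second follows from Lemma \ref{lem:norm}.
\end{proof}

The problem above depends on $t$. At the price of a smaller exponent, one problem serves for all widths.

\begin{theorem}[One Problem for All Widths]\label{thm:single}
There is a problem $L$ with formulas of size $O(n)$ such that, for every fixed $t\geq0$ and all large $n$, $L_n$ needs at least $2^{n^{1/(t+4)}}$ rules in CP$_t$.
\end{theorem}
\begin{proof}
For $0\leq t\leq\log\log n$ put
\[ k_t=\lceil n^{1/(t+4)}\rceil,\qquad b_t=\lceil(t+3/2)\log k_t\rceil. \]
Choose disjoint sets $V_t$ of variables, each consisting of a $b_t\times k_t$ matrix and one more variable $g_t$. Together they use $o(n)$ variables. Let $\K_t$ be the set of cores over $V_t$ with $|H|\leq1$ and $|P|\leq t$. Let $\phi_t$ be the formula for $A_T$ on the matrix of $V_t$, where $T$ is hard for $(V_t,\K_t)$. Define $L_n$ by
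\[ \bigvee_t\,(g_t\wedge\phi_t). \]
Uniformly in $t$, the size of $\phi_t$ is $O(n^{1-1/(2t+8)}\log^2n)$. The total size is therefore $o(n)$.

Fix $t$, take a program for $L_n$ in CP$_t$ with $s$ rules, and apply Lemma \ref{lem:norm}. For every variable $v\notin V_t$, delete the rules that contain $v$ in $P$ or $\nn v$ in $C$. Then remove $v$ from all heads and $\nt v$ from all conditions. These steps do not change which subsets of $V_t$ are answer sets. With $g_t$ constantly true, the resulting program computes $A_T$, and its cores lie in $\K_t$.

Write $k=k_t$ and $b=b_t$. With $N=bk+1$ and $M=(N+1)^{t+1}$ we have
\[ \ln\bigl(\Lambda(M+N+2)\bigr)=(t+1+o(1))\ln k. \]
Fix $\lambda$ so large that $(t+3/2)\log(2-e^{-\lambda})\geq t+5/4$. Then $b\ln(2-e^{-\lambda})\geq(t+5/4)\ln k$, and (\ref{eq:main}) gives $\log(s+1)=\Omega(k\ln k)$. Hence $s\geq2^k$ for large $n$.
\end{proof}

Next we compare adjacent widths. Width $t+1$ can store a table with about $n^{t+2}$ entries, whereas width $t$ offers only about $n^{t+1}$ cores.

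\begin{theorem}[Width Hierarchy]\label{thm:hier}
For every $t\geq1$ there is $L\in\mbox{Poly-PF}$ such that, for all large $n$,
\begin{enumerate}[(i)]
\item $L_n$ has a normal program with $O(n^{t+2})$ rules and $|P|\leq t+1$ in every rule;
\item $L_n$ needs $2^{\Omega(n)}$ rules in CP$_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[ d=\Bigl\lfloor\log\frac{n}{4t+12}\Bigr\rfloor,\qquad b=(t+2)d,\qquad k=\Bigl\lfloor\frac{n}{12b}\Bigr\rfloor. \]
The \emph{input variables} are $z_{i,j}$ and $\bar z_{i,j}$, for $1\leq i\leq b$ and $1\leq j\leq k$. The \emph{work variables} are:
\begin{itemize}
\item $p^e_{i,j}$, for $1\leq i\leq b$, $0\leq j\leq k$ and $e\in\{0,1\}$;
\item $q_{h,\sigma}$, for $1\leq h\leq t+2$ and binary strings $\sigma$ of length at most $d$;
\item $r_\tau$ for $\tau\in\{0,1\}^d$, and a variable $\ok$.
\end{itemize}
These are at most $6bk+(2t+6)2^d\leq n$ variables. Add further work variables until the set $V$ of all variables has size $n$, and let $W$ be the set of work variables. Let $\K$ be the set of cores with $|H|\leq1$ and $|P|\leq t$, and let $T$ be hard for $(V,\K)$.

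The program has three groups of rules. The first chooses a matrix:
\begin{equation}\label{eq:choose}
z_{i,j}\leftarrow\nt\bar z_{i,j},\qquad\bar z_{i,j}\leftarrow\nt z_{i,j}.
\end{equation}
The second evaluates $A_T$. Below, $\epsilon$ is the empty string, and $\sigma_1,\ldots,\sigma_{t+1},\tau$ range over $\{0,1\}^d$.
\begin{equation}\label{eq:eval}
\begin{aligned}
&p^0_{i,0}\leftarrow,\qquad p^e_{i,j}\leftarrow p^e_{i,j-1},\ \nt z_{i,j},\qquad p^{1-e}_{i,j}\leftarrow p^e_{i,j-1},\ \nt\bar z_{i,j},\\
&q_{h,\epsilon}\leftarrow,\qquad q_{h,\sigma e}\leftarrow q_{h,\sigma},\ p^e_{(h-1)d+|\sigma|+1,\,k}\qquad(|\sigma|<d),\\
&r_\tau\leftarrow q_{1,\sigma_1},\ldots,q_{t+1,\sigma_{t+1}}\qquad(T(\sigma_1\cdots\sigma_{t+1}\tau)=1),\\
&\ok\leftarrow r_\tau,\ q_{t+2,\tau}.
\end{aligned}
\end{equation}
The third makes all work variables true:
\begin{equation}\label{eq:release}
w\leftarrow\ok\quad(w\in W\setminus\{\ok\}),\qquad\bot\leftarrow\nt\ok.
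\end{equation}
Let $L_n$ be the family of answer sets. Then (i) holds, since $t+1\geq2$.

By (\ref{eq:choose}), an answer set contains exactly one of $z_{i,j}$ and $\bar z_{i,j}$. By (\ref{eq:release}), it contains $W$. It is therefore the set $I(z)$ determined in this way by a matrix $z$, and $z\mapsto I(z)$ is an embedding.

Each $I(z)$ satisfies its reduct. Until $\ok$ is derived, (\ref{eq:eval}) derives $p^e_{i,j}$ exactly when the first $j$ entries of row $i$ have parity $e$. It derives $q_{h,\sigma}$ exactly when $\sigma$ is a prefix of the $h$-th block of $d$ row parities. Hence $\ok$ is derivable iff $A_T(z)=1$, and in that case all of $W$ is derivable. So
\[ L_n=\{I(z):A_T(z)=1\}. \]
Since $b=O(\log n)$, this family has a polynomial size formula.

For (ii), apply Lemmas \ref{lem:norm} and \ref{lem:main} with $N=n$ and $M=(n+1)^{t+1}$. Here $\Lambda=O(\log n)$. Fix $\lambda$ with $(t+2)\log(2-e^{-\lambda})\geq t+3/2$. The bracket in (\ref{eq:main}) is then at least
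\[ (t+3/2)\,d\ln2-(t+1)\ln n-O(\log\log n)=(1/2-o(1))\ln n. \]
As $k=\Theta(n/\log n)$, we obtain $\log(s+1)=\Omega(n)$.
\end{proof}

Propositions \ref{prop:par0} and \ref{prop:par1} supply the first step of the following chain.

\begin{corollary}
$\mbox{CP}_0\prec\mbox{CP}_1\prec\mbox{CP}_2\prec\cdots$. The gap is $2^{\Omega(\sqrt n)}$ at the first step and $2^{\Omega(n)}$ at every later step.
\end{corollary}

\begin{corollary}
Assume $\mathsf P\nsubseteq\mathsf{NC^1/poly}$. Then, for every $t\geq2$, CP$_t$ and PF are succinctly incomparable.
\end{corollary}
\begin{proof}
Theorem \ref{thm:single} separates PF from CP$_t$ without any assumption. The converse follows the idea of \cite{LR06}. Take polynomial size circuits of fan-in two for a problem in $\mathsf P\setminus\mathsf{NC^1/poly}$. In the program above, replace (\ref{eq:eval}) by rules that evaluate the circuit, with one work variable for each node and value, and that derive $\ok$ from the output value 1. Pad with work variables so that different input lengths give different numbers of variables. These programs have width at most 2. Substituting $\neg z$ for $\bar z$ and true for the work variables turns a formula for their answer sets into a formula for the original problem. Such formulas cannot have polynomial size.
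\end{proof}

\section{Discussion and Some More Results}\label{sec:more}
The program of Proposition \ref{prop:par1} is small because a variable that is true in $I$ still carries one bit of information, namely whether it has been derived. The true variables thus serve as working memory. We use this to show that the constant $1/2$ in Theorem \ref{thm:main} is right for its problems, and to determine what it takes to drop the bound on the cores.

\subsection{Borrowing True Variables}
Let $A$ be a set of $K\geq1$ new symbols. A \emph{tester} for $L_n$ is a set $\Gamma$ of rules with nonempty heads, whose cores use only $A$ and whose conditions use only $x_1,\ldots,x_n$, such that for all $I\subseteq\{x_1,\ldots,x_n\}$
\[ I\in L_n\iff\mbox{no proper subset of $A$ satisfies }\Gamma^I. \]

\begin{lemma}\label{lem:borrow}
If $\Gamma$ is a tester for $L_n$, then $L_n$ has a program over $x_1,\ldots,x_n$ with at most $(|\Gamma|+n+1)\sum_{j\leq K}\binom nj$ rules. The program is canonical if all heads in $\Gamma$ are singletons. Any upper bound on $|P|$ in $\Gamma$ also holds in the program.
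\end{lemma}
\begin{proof}
For each $I$ with $|I|<K$, let $C_I$ be the condition satisfied by $I$ alone. If $I\in L_n$, take the rules $x\leftarrow C_I$ for $x\in I$. Otherwise take $\bot\leftarrow C_I$.

For each set $W$ of $K$ variables, let the condition $G_W$ say that $W$ consists of the first $K$ true variables. It contains $\nn x$ for $x\in W$, and $\nt x$ for each $x\notin W$ that precedes the last member of $W$. Take the rules $x\leftarrow\nn x,G_W$ for $x\notin W$. Take also a copy of $\Gamma$ in which $A$ is renamed to $W$ and $G_W$ is added to every condition.

If $|I|<K$, only the rules with condition $C_I$ enter the reduct, and they give the right answer. Otherwise no condition of the first kind holds, and exactly one $G_W$ does. The reduct then consists of the facts $I\setminus W$ and a copy of $\Gamma^I$ on $W$. The set $I$ satisfies it, because the heads in $\Gamma$ are nonempty. By the definition of a tester, $I$ is minimal iff $I\in L_n$.
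\end{proof}

\begin{proposition}\label{prop:tight}
The problems constructed in Theorem \ref{thm:main} have programs in CP$_1$ with $2^{n/2+o(n)}$ rules.
\end{proposition}
\begin{proof}
Use symbols $a_{i,j}$ for $0\leq j\leq i\leq b$, meaning that exactly $j$ of the first $i$ rows are odd. Take the fact $a_{0,0}$. Take $a_{i,j+e}\leftarrow a_{i-1,j},C$ for each condition $C$ that specifies row $i$ completely and gives it parity $e$.

For every $y$ with $T(y)=1$, let $j$ be the number of 1's in $y$. Let $S$ be the smaller of $\{i:y_i=1\}$ and $\{i:y_i=0\}$, either one in case of a tie. For every symbol $a$, take $a\leftarrow a_{b,j},C$ for each $C$ that specifies the rows in $S$ completely and gives them the parities prescribed by $y$.

A vector with $j$ ones that agrees with $y$ on $S$ equals $y$. Hence all symbols are derived if $A_T=1$, and only $b+1$ of them otherwise. This is a tester with $O(\log^2n)$ symbols and $|P|\leq1$. Since $|S|k\leq n/2$, it has $2^{n/2+o(n)}$ rules. Apply Lemma \ref{lem:borrow}.
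\end{proof}

\subsection{Disjunctive Programs (DCP)}
Strongly exponential lower bounds for depth-three circuits have been sought since Valiant's work \cite{V77}. A bound of $2^{\omega(\sqrt n)}$ for a problem in $\mathsf P$ was obtained only recently \cite{O26}. To our knowledge, statement (ii) below is open.

\begin{theorem}[Equivalence]\label{thm:equiv}
The following are equivalent.
\begin{enumerate}[(i)]
\item For some $L\in\mbox{Poly-PF}$ and $\alpha>0$, disjunctive programs for $L_n$ need $2^{\alpha n}$ rules for infinitely many $n$.
\item For some $L\in\mbox{Poly-PF}$ and $\alpha>0$, depth-three circuits for $L_n$ need size $2^{\alpha n}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

For a single problem, programs can be far smaller than depth-three circuits, as PARITY shows. To pass from (ii) to (i), we encode the input so that the program has little working memory. Let $\Sigma=\{0,1\}^\ell$, and take variables $v_{i,\sigma}$ for $1\leq i\leq k$ and $\sigma\in\Sigma$. Encode $z\in\Sigma^k$ by
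\[ E(z)=\{v_{1,z_1},\ldots,v_{k,z_k}\}. \]

\begin{lemma}\label{lem:depth3}
Let $\Pi$ be a disjunctive program over these variables with $s$ rules, and put $m=\ell2^\ell$. The set of $z$ for which $E(z)$ is not an answer set has a depth-three circuit, in the $k\ell$ bits of $z$, of size at most $2^{2k+\ell+2}(s+1)^{m+1}$.
\end{lemma}
\begin{proof}
The subsets of $E(z)$ are the sets $E_U(z)=\{v_{i,z_i}:i\in U\}$ for $U\subseteq[k]=\{1,\ldots,k\}$. For a rule $r=(H\leftarrow P,C)$ put
\[ B_{r,U}=\{z:\ E(z)\models C,\ \ P\subseteq E_U(z),\ \ H\cap E_U(z)=\emptyset\}. \]
Each requirement is a conjunction of statements about single coordinates of $z$. So $B_{r,U}$ is a \emph{box}, that is, a product of $k$ subsets of $\Sigma$. The set $E(z)$ fails to be an answer set iff one of the following holds:
\begin{itemize}
\item $z\in B_{r,[k]}$ for some rule $r$;
\item for some $U\neq[k]$, $z$ avoids all $s$ boxes $B_{r,U}$.
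\end{itemize}
A box has a CNF with at most $k2^\ell$ clauses, which handles the first case. For the second, fix $U$. We write the set avoiding the $s$ boxes as a union of few CNFs, by a branching procedure in the style of \cite{S05}.

Put $w=\lceil k/\ell\rceil$. We maintain a box $Q=\prod Q_i$, initially $\Sigma^k$, and a list of constraints, initially empty. Process the $s$ boxes in order. For the current box $B=\prod B_i$, call $i$ \emph{active} if $Q_i\not\subseteq B_i$. If at most $w$ coordinates are active, add the constraint ``$z_i\notin B_i$ for some active $i$'' and go to the next box. Otherwise let $S$ consist of the first $w$ active coordinates, and branch in two ways:
\begin{enumerate}[(a)]
\item add the constraint ``$z_i\notin B_i$ for some $i\in S$'' and go to the next box;
\item replace $Q_i$ by $Q_i\cap B_i$ for all $i\in S$, and process $B$ again.
\end{enumerate}
Each finished branch describes the points of $Q$ that meet its constraints. Within $Q$, an added constraint implies $z\notin B$. Conversely, a point of $Q$ outside $B$ either meets that constraint or survives in branch (b). So the finished branches together describe exactly the points avoiding all $s$ boxes.

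Each step (b) lowers $\sum_i|Q_i|$ by at least $w$. A branch therefore has at most $k2^\ell/w\leq m$ such steps. It is determined by the list of boxes at which they occur, so there are at most $(s+1)^m$ branches. A branch has $s$ constraints, each on at most $w\ell\leq k+\ell$ bits. It is thus a CNF with at most $k2^\ell+s2^{k+\ell}$ clauses.

Altogether we have an OR of at most $2^{k+1}(s+1)^m$ CNFs, each with at most $(s+1)2^{k+\ell}$ gates. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
(ii)$\Rightarrow$(i). Let $L$ and $\alpha$ be as in (ii), and put $\ell=\lceil4/\alpha\rceil$. Choose infinitely many hard lengths $n$ with distinct values of $k=\lceil n/\ell\rceil$. View a formula for the complement of $L_n$ as a formula in $z\in\Sigma^k$ that ignores the surplus bits. Replace bit $j$ of $z_i$ by the disjunction of the variables $v_{i,\sigma}$ with $\sigma_j=1$. This defines a problem $L'\in\mbox{Poly-PF}$ at the lengths $n'=k2^\ell=O(n)$. Let $L'$ be empty at all other lengths.

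If $L'_{n'}$ has a program with $s$ rules, then Lemma \ref{lem:depth3} gives a depth-three circuit for $L_n$. Hence
\[ 2^{\alpha n}\leq2^{2k+\ell+2}(s+1)^{m+1}. \]
Here $2k\leq\alpha n/2+2$, and $\ell$ and $m$ are constants. So $s\geq2^{\Omega(n')}$.

(i)$\Rightarrow$(ii). Suppose that (ii) fails, and let $L\in\mbox{Poly-PF}$. The complement of $L$ has depth-three circuits of size $2^{o(n)}$. Thus, for some integer $q$ with $1\leq q=o(n)$, the set $L_n$ is defined by $\bigwedge_{u\in\{0,1\}^q}D_u$, where each $D_u$ is a DNF with at most $2^q$ terms. Let $A=\{a_i^0,a_i^1:1\leq i\leq q\}$. Let $\Gamma$ consist of the saturation rules
\[ \{a_i^0,a_i^1\}\leftarrow\quad(1\leq i\leq q),\qquad a\leftarrow a_1^{u_1},\ldots,a_q^{u_q},\ C, \]
where $a\in A$, $u\in\{0,1\}^q$ and $C$ is a term of $D_u$.

If some $D_u$ is false in $I$, then the proper subset $\{a_1^{u_1},\ldots,a_q^{u_q}\}$ satisfies $\Gamma^I$. If every $D_u$ is true, then a satisfying set contains one of these subsets, and hence all of $A$. So $\Gamma$ is a tester with $o(n)$ symbols and $2^{o(n)}$ rules. Lemma \ref{lem:borrow} gives programs for $L_n$ with $2^{o(n)}$ rules, and (i) fails.
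\end{proof}

\subsection{Canonical Programs of Unbounded Width (CP)}
Canonical programs are disjunctive programs, so Theorem \ref{thm:equiv} gives a sufficient condition for the blowup claimed in \cite{SZ14}.

\begin{corollary}
If statement (ii) of Theorem \ref{thm:equiv} holds, then some problem in Poly-PF needs $2^{\Omega(n)}$ rules in CP for infinitely many $n$.
\end{corollary}

Any such bound would in turn be a strong circuit lower bound.

\begin{proposition}
For every $\alpha>0$ there is $\delta>0$ with the following property for all large $n$. If $L_n$ needs $2^{\alpha n}$ rules in CP, then $L_n$ has no circuit with at most $\delta n$ gates in which each gate computes an arbitrary function of at most $\delta n$ inputs and earlier gates.
\end{proposition}
\begin{proof}
Given such a circuit, take symbols $g^0,g^1$ for each gate $g$. For each assignment to the arguments of $g$, take a rule whose head is the symbol for the resulting value. The assigned values of earlier gates go into $P$, and those of the inputs go into $C$. Add rules deriving every symbol from the symbol for output value 1. If the output is 0, just one symbol per gate is derived, so this is a tester. It has at most $2\delta n$ symbols and $O(n2^{\delta n})$ rules. For small enough $\delta$, Lemma \ref{lem:borrow} gives a canonical program with fewer than $2^{\alpha n}$ rules.
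\end{proof}

For comparison, Hrube\v{s} and Rao \cite{HR15} prove a lower bound of $\Omega(\log^2n)$ gates for an explicit function in this model, at fan-in $2n/3$. They also show that stronger bounds in the model would give new time-space tradeoffs for branching programs.

\section{Conclusions}
Without new variables, translating formulas into canonical programs of any fixed recursion width requires an exponential blowup. So does lowering the width by one. PARITY marks only the first step of this hierarchy, from tight programs to programs of width 1. For unrestricted disjunctive programs, a $2^{\Omega(n)}$ blowup from formulas is equivalent to a strongly exponential depth-three lower bound for $\mathsf{NC^1/poly}$.

Three questions remain. Can the random tables be replaced by explicit ones? Do other polynomial size formulas need $2^{(1-\varepsilon)n}$ rules at bounded width? Is the depth-three condition also necessary for a $2^{\Omega(n)}$ blowup into unrestricted CP?

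\end{document}
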